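# SUPPORT CHANGES IN LINEARIZED BREGMAN ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman iteration approaches a sparse solution of $Au=f$ by letting entries enter and leave the support of the iterate. It converges for step sizes $0<\delta<2/\|AA^T\|$. We ask whether the support ever stops changing, and show that the answer switches at the midpoint of this range. If $\delta\le1/\|AA^T\|$, the number of support changes is bounded by a constant depending only on $A$ and $\delta$, for all data and all thresholds. No nondegeneracy is assumed, and the same is true of iterative soft thresholding. For each $1<\delta<2$, by contrast, there are a matrix with $AA^T=I$ and a 1-sparse signal for which the support oscillates forever, even after small perturbations of the matrix and the amplitude. If, in addition, the parameters are rational, there is a fixed rational matrix with $AA^T=I$ for which it is undecidable, given a rational $f$, whether the support settles. The bound and the undecidability both have counterparts for the Huber-smoothed iteration.

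**AMS subject classifications.** Primary 65K05, 90C25; Secondary 03D35.

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ be surjective, let $f\in\mathbb R^m$, and fix $\mu,\delta>0$ and $\epsilon\ge0$. Cai, Osher and Shen [3] study the linearized Bregman iteration

$$
\begin{cases}v^{k+1}=v^k-A^T(Au^k-f),\\ u^{k+1}=T_{\mu\delta,\epsilon}(\delta v^{k+1}),\end{cases}\qquad u^0=v^0=0,\tag{1.1}
$$

where $T_{\mu\delta,\epsilon}$ applies to each entry the function

$$
\xi\mapsto\begin{cases}\frac{\epsilon}{\mu\delta+\epsilon}\,\xi,&|\xi|\le\mu\delta+\epsilon,\\ \operatorname{sgn}(\xi)(|\xi|-\mu\delta),&|\xi|>\mu\delta+\epsilon.\end{cases}
$$

For $\epsilon=0$ this is soft thresholding, and (1.1) is the method of [12, 16]. For $\epsilon>0$ it comes from the Huber smoothing of the $\ell_1$ norm. It is proved in [3] that the smoothed iteration converges linearly when $0<\delta<2/\|AA^T\|$. For $\epsilon=0$, convergence was obtained in [4, 15], and a linear rate in [8].

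### 1.1. Sign Patterns

We call the index $i$ *active* at step $k$ if $|u^k(i)|>\epsilon$. The *pattern* of $u^k$ is the set of active indices together with the signs of those entries. For $\epsilon=0$, it is the signed support.

In [3, Section 1.2], the iteration is described as inserting the important entries one after another. The experiments there use $AA^T=I$ and $\delta=1.9$. This suggests a question that convergence does not answer: *does the pattern change only finitely many times?*

For $\delta\|AA^T\|\le1$ it does. The number of changes is bounded in terms of $A$, $\delta$ and $\epsilon/\mu$ only (Corollary 3.4). In particular, for $\epsilon=0$ the bound is independent of $f$ and $\mu$, and hence of the dynamic range of the signal. Consequently, either the iteration terminates, or the ratio of successive residual norms tends to an eigenvalue determined by the final pattern. For rational input, the whole sequence of patterns is computable.

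For $AA^T=I$ and any $1<\delta<2$, the picture is different.

- For $\epsilon=0$, the support can oscillate forever on an open set of matrices and 1-sparse signals (Proposition 4.1).
- For $0\le\epsilon\le\mu$, a suitable $A$ makes the patterns reproduce any prescribed recursion $x^{k+1}=(Wx^k)_+$ with nonnegative start (Theorem 4.3).
- If the parameters are also rational, there is one rational $A$ for which no algorithm can tell from $f$ whether the pattern settles (Corollary 4.5).

Thus the constant $1$ in the condition $\delta\|AA^T\|\le1$ is sharp, both for finiteness and for decidability.

### 1.2. Earlier Work

The behavior of (1.1) while the signs stay fixed is analyzed in [12], and recovery of the true signs under an irrepresentable condition is proved in [13]. For forward-backward splitting, finite identification of the support is known under nondegeneracy, that is, when no limiting argument of the shrinkage lies exactly at the threshold [6, 9]. Without that assumption, the support is known to lie eventually between two fixed sets [5, 6], which leaves room for endless changes. We do not know of an earlier result that excludes them, or that bounds their number uniformly in the data. For (1.1) with exactly sparse signals, nondegeneracy is not generic, as Proposition 4.1 shows.

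General piecewise linear recursions can simulate Turing machines [1, 14], and finite convergent computations of asymmetric networks can be carried out by symmetric ones [11]. Our constraint is that (1.1) is a convergent gradient method for a convex function [15], with a prescribed step size and starting point.

### 1.3. Organization

Section 2 rewrites (1.1) as a piecewise affine recursion. Section 3 treats small step sizes, and Section 4 treats large ones.

## 2. Reformulation

We use the dual variable, as in [15]. Put

$$
\lambda=\mu\delta+\epsilon,\qquad\theta=\epsilon/\lambda,\qquad g=\delta f/\lambda,\qquad\operatorname{sh}(\xi)=\operatorname{sgn}(\xi)(|\xi|-1)_+ .
$$

Define $y^0=0$ and $y^{k+1}=y^k+\frac\delta\lambda(f-Au^k)$. Then $\delta v^k=\lambda A^Ty^k$. Writing $A_i$ for the columns of $A$, we have $u^k(i)=\lambda\varphi(\langle A_i,y^k\rangle)$, where $\varphi(\xi)=\theta\xi+(1-\theta)\operatorname{sh}(\xi)$. Hence

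$$
y^{k+1}=y^k+g-\delta\sum_iA_i\,\varphi(\langle A_i,y^k\rangle).\tag{2.1}
$$

We call $\langle A_i,y^k\rangle$ the *argument* of column $i$. The index $i$ is active exactly when its argument has modulus greater than $1$.

If $AA^T=I$, then (2.1) becomes

$$
y^{k+1}=\sigma y^k+g-\rho\sum_iA_i\operatorname{sh}(\langle A_i,y^k\rangle),\qquad\sigma=1-\delta\theta,\quad\rho=\delta(1-\theta).\tag{2.2}
$$

Columns that are never active do not contribute to (2.2). We will use such columns to make the rows orthonormal.

**Lemma 2.1.** *A rational positive definite matrix of order $p$ equals $CC^T$ for some rational $p\times4p$ matrix $C$. If $A'A'^T<I$, then arbitrarily short columns can be appended to $A'$ to obtain $A$ with $AA^T=I$. They can be taken rational if $A'$ is rational.*

*Proof.* For the first claim, take an $LDL^T$ factorization and write each entry of $D$ as a sum of four rational squares. For the second, factor $I-A'A'^T=CC^T$ and append $L^2$ copies of $C_j/L$ for each column $C_j$, where $L$ is a large integer. $\square$

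## 3. Analysis for Small Step Sizes

We work with a class of recursions suited to induction. Fix vectors $a_1,\dots,a_n$ in a Euclidean space $E$ with

$$
\sum_ia_ia_i^T\le I,
$$

a finite set $\Theta\subset[0,1]$, and an integer $b\ge0$. Consider

$$
y^{k+1}=y^k+r(y^k),\qquad r(y)=g-\sum_ia_i\,\varphi_i(\langle a_i,y\rangle).\tag{3.1}
$$

Here $g,y^0\in E$ are arbitrary. The functions $\varphi_i$ are continuous and piecewise affine, with slopes in $\Theta$ and at most $b$ breakpoints in total. We write $r^k=r(y^k)$.

A *wall* is a pair $(i,\beta)$, where $\beta$ is a breakpoint of $\varphi_i$. Its *sign* at time $k$ is $\operatorname{sgn}(\langle a_i,y^k\rangle-\beta)\in\{-1,0,1\}$. A *change* is a time $k$ such that some wall has different signs at $k$ and $k+1$. An interval of times is *quiet* if at least one wall keeps its sign throughout it. The aim is to cut time into boundedly many quiet intervals, on each of which a wall can be deleted.

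### 3.1. Slow and Fast Phases

Let $\mathcal K$ be the set of $i$ for which $\varphi_i$ has a breakpoint, and let $\theta_i$ be the slope of $\varphi_i$ for $i\notin\mathcal K$. We call these data the *type* of (3.1). There are finitely many types.

In this subsection we fix a type with $\mathcal K\neq\emptyset$. Let $\mathcal S$ be the finite set of matrices $\sum_i\theta_ia_ia_i^T$ obtained by choosing $\theta_i\in\Theta$ freely for $i\in\mathcal K$. Each $S\in\mathcal S$ satisfies $0\le S\le I$, so $r$ is 1-Lipschitz.

We assume for now that no $S\in\mathcal S$ has an eigenvector orthogonal to all $a_i$ with $i\in\mathcal K$. This is the Hautus observability condition. By compactness, there is $\omega\in(0,\frac12]$ such that

$$
\|Sx-\nu x\|+\max_{i\in\mathcal K}|\langle a_i,x\rangle|\ge4\omega\|x\|,\qquad S\in\mathcal S,\ \nu\in[0,1],\ x\in E.\tag{3.2}
$$

All constants, and the word "bounded", refer to bounds depending only on $(a_i)$, $\Theta$, $b$ and the type. We consider a finite interval of times on which $r^k\ne0$. Given $q\in(0,1)$, a time $k$ is *fast* if $\|r^{k+1}\|\le q\|r^k\|$, and *slow* otherwise. A *run* is a maximal interval of times of the same kind.

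**Lemma 3.1.** *Assume (3.2). There is a constant $q\in(0,1)$ for which the number of runs is bounded and every slow run is a union of at most three quiet intervals.*

*Proof.* Let $q=\sqrt{1-\eta^2}$, with $\eta$ chosen below. A choice $P$ of one affine piece of each $\varphi_i$ gives an affine map $y\mapsto g_P-S_Py$ with $S_P\in\mathcal S$. There are at most $2^b$ choices. Let $w_P$ be the orthogonal projection of $g_P$ onto $\ker S_P$.

Along the segment from $y^k$ to $y^{k+1}$, the map $r$ agrees piecewise with these affine maps. Thus

$$
r(y^k+\xi r^k)=r^k-\int_0^\xi S(t)r^k\,dt,\qquad0\le\xi\le1,
$$

where $S(t)\in\mathcal S$. Since $0\le\int_0^1S(t)\,dt\le I$, we get

$$
\|r^{k+1}\|^2\le\|r^k\|^2-\int_0^1\langle r^k,S(t)r^k\rangle\,dt\le\|r^k\|^2-\int_0^1\|S(t)r^k\|^2dt .
$$

In particular, $\|r^k\|$ is nonincreasing.

Suppose that $k$ is slow. Then $\int_0^1\|S(t)r^k\|\,dt\le\eta\|r^k\|$. Hence $r$ stays within $\eta\|r^k\|$ of $r^k$ on the whole segment, and some piece $P$ used on the segment satisfies

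$$
\|S_Pr^k\|\le\eta\|r^k\|.\tag{3.3}
$$

Wherever this piece is used, the projection of $r$ onto $\ker S_P$ equals $w_P$. Therefore

$$
\|r^k-w_P\|\le C_0\eta\|r^k\|,
$$

where $C_0$ depends only on the positive eigenvalues of the matrices in $\mathcal S$. Give $k$ the label $P$, and fix $\eta$ so that $2^b(2C_0+1)\eta\le\omega$.

If two slow times $k<l$ have the same label, then

$$
\|r^l-r^k\|\le2C_0\eta\|r^k\|.\tag{3.4}
$$

This gives $\|r^l\|\ge\frac12\|r^k\|$, so the number of fast times between them is bounded. Hence boundedly many slow runs begin with any given label, and the number of runs is bounded.

Now let $k$ be the first time of a slow run, and let $l$ belong to the run. Travel from $k$ to $l$ by jumping to the last time not exceeding $l$ that has the current label, advancing by one step, and repeating. Each label is used at most once. A jump is controlled by (3.4), and a single step changes the residual by at most $\eta\|r^k\|$. Thus

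$$
\|r^l-r^k\|\le2^b(2C_0+1)\eta\|r^k\|\le\omega\|r^k\|.
$$

By (3.2) and (3.3), some $i\in\mathcal K$ satisfies $|\langle a_i,r^k\rangle|\ge3\omega\|r^k\|$. Since $\|a_i\|\le1$, the numbers $\langle a_i,r^l\rangle$ have one nonzero sign throughout the run. So $\langle a_i,y^l\rangle$ is strictly monotone there, and any wall $(i,\beta)$ divides the run into at most three quiet intervals. $\square$

On a fast run, the iteration is close to a nonlinear power method, and we bound the length of its radial projection. That strategy is familiar from the gradient conjecture [7]. The ingredients are the monotonicity of the power method (cf. [2]), Temple's inequality, and Łojasiewicz's length argument.

**Lemma 3.2.** *Assume (3.2), and take $q$ from Lemma 3.1. Every fast run is a union of boundedly many quiet intervals.*

*Proof.* Let the run be $k_0\le k<K$, and put $e^k=y^k-y^K$. Geometric decay and the Lipschitz property of $r$ give

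$$
(1-q)\|r^k\|\le\|e^k\|\le(1-q)^{-1}\|r^k\|.\tag{3.5}
$$

Define

$$
s_0=\max_{(i,\beta)}|\langle a_i,y^K\rangle-\beta|,\qquad s=s_0+\|r^K\|,\qquad\chi_k=s/\|r^k\|,
$$

where the maximum is over all walls. Within the run, $\chi_k\le q\chi_{k+1}$. Let $\chi_*\in(0,1)$ be a small constant.

*Step 1: the end of the run.* The times with $\chi_k>\chi_*$ form a final segment, on which $\|r^k\|<s/\chi_*$. If $\|r^K\|\ge s_0$, then $s/2\le\|r^K\|\le q^{K-k}s/\chi_*$ there, so the segment has bounded length. Otherwise $s<2s_0$. By (3.5), after boundedly many steps of the segment we have $\|e^k\|<s_0$, and from then on the wall attaining $s_0$ keeps its sign. Single times are quiet, so the final segment is settled in both cases.

It remains to treat the initial segment $\mathcal I$, on which $\chi_k\le\chi_*$.

*Step 2: a homogeneous model.* Let

$$
\varphi_i^\infty(\xi)=\lim_{t\to+\infty}\frac{\varphi_i(t\xi)}t,\qquad F(x)=x-\sum_ia_i\varphi_i^\infty(\langle a_i,x\rangle).
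$$

All breakpoints of $\varphi_i$ are within $s$ of $\xi_i=\langle a_i,y^K\rangle$. Hence $|\varphi_i(\xi_i+\xi)-\varphi_i(\xi_i)-\varphi_i^\infty(\xi)|\le s$ for every $\xi$, and

$$
\|e^{k+1}-F(e^k)\|\le(n+1)s.\tag{3.6}
$$

The map $F$ is continuous and piecewise linear, with pieces $H=I-S\ge0$, where $S\in\mathcal S$. The function $R(x)=\langle x,F(x)\rangle$ has gradient $2F$, and is therefore convex. This is the essential use of the restriction on the step size.

Let $\Lambda$ consist of $0$, $1$ and all eigenvalues of the matrices $I-S$, and let $\nu_0$ be its least positive element. For a unit vector $x$, write $F(x)=Hx$ and $d(x)=\|Hx-R(x)x\|$. If $R(x)$ lies between consecutive points $\nu'<\nu''$ of $\Lambda$, then $\langle(H-\nu'I)x,(H-\nu''I)x\rangle\ge0$. This says that $d(x)^2\ge(R(x)-\nu')(\nu''-R(x))$. Thus

$$
\operatorname{dist}(R(x),\Lambda)\le C\,d(x)^2.\tag{3.7}
$$

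Suppose also that $Hx\ne0$, so that $0<R(x)\le1$, and put $\hat x=Hx/\|Hx\|$. The tangent inequality for $R$ at $tx$, $t>0$, reads $R(\hat x)\ge2t\|Hx\|-t^2R(x)$. Take $t=\|Hx\|/R(x)$. Since $\|Hx\|^2=R(x)^2+d(x)^2$ and $H^2\ge\nu_0H$, we obtain

$$
R(\hat x)\ge\frac{\|Hx\|^2}{R(x)}\ge\max\{\nu_0,\ R(x)+d(x)^2\}.\tag{3.8}
$$

Normalizing the two vectors $Hx$ and $R(x)x$ also gives $\|\hat x-x\|\le2d(x)/R(x)$.

*Step 3: bounded length.* Put $x^k=e^k/\|e^k\|$, $R_k=R(x^k)$ and $d_k=d(x^k)$. Let $k,k+1\in\mathcal I$. If $\chi_*$ is small, (3.5) and (3.6) show that $F(x^k)\ne0$ and

$$
\|x^{k+1}-\hat x^k\|\le C\chi_{k+1}.
$$

Since $R$ is 2-Lipschitz on the unit ball, (3.8) then gives $R_{k+1}\ge\nu_0/2$, again for small $\chi_*$. Remove the first time from $\mathcal I$. For consecutive remaining times,

$$
R_{k+1}\ge R_k+d_k^2-C_1\chi_{k+1},\qquad\|x^{k+1}-x^k\|\le C(d_k+\chi_{k+1}).\tag{3.9}
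$$

Define

$$
Q_k=R_k+(C_1+1)\sum_{j\in\mathcal I,\ j\le k}\chi_j,\qquad\Delta_k=Q_{k+1}-Q_k .
$$

Then $\Delta_k\ge d_k^2+\chi_{k+1}$. The $\chi_j$ grow geometrically, so $0\le Q_k-R_k\le C\chi_k$, and all $Q_k$ lie in a fixed interval $[0,C_2]$. Together with (3.7), this gives $\operatorname{dist}(t,\Lambda)\le C\Delta_k$ for $t\in[Q_k,Q_{k+1}]$. Consequently,

$$
\sum_k\sqrt{\Delta_k}\le C\int_0^{C_2}\frac{dt}{\sqrt{\operatorname{dist}(t,\Lambda)}}.
$$

The integral is finite because $\Lambda$ is finite. By (3.9), the sum of the numbers $\ell_k=d_k+\|x^{k+1}-x^k\|$ is bounded.

*Step 4: quiet intervals.* Divide $\mathcal I$ greedily into boundedly many intervals such that, in each, the sum of $\ell_k$ over all times but the last is at most $\omega$. Consider one with at least two times, and let $k$ be its first time. Then $d_k\le\omega$. Applying (3.2) with $\nu=1-R_k$, we find $i\in\mathcal K$ with $|\langle a_i,x^k\rangle|\ge3\omega$.

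Throughout this interval, $\langle a_i,x^l\rangle$ therefore keeps its sign and has modulus at least $2\omega$. If $\chi_*<2\omega(1-q)$, then

$$
|\langle a_i,e^l\rangle|\ge2\omega(1-q)\|r^l\|>s\ge s_0 .
$$

So every wall $(i,\beta)$ has the sign of $\langle a_i,e^l\rangle$, and the interval is quiet. $\square$

### 3.2. Number of Changes

We now drop assumption (3.2).

**Theorem 3.3.** *There is a number $N$, depending only on $(a_i)$, $\Theta$ and $b$, such that every sequence generated by (3.1) has at most $N$ changes.*

*Proof.* We use induction on $\dim E+b$. There are no changes if $E=\{0\}$ or if there are no walls. Since there are finitely many types, we may fix one, with $\mathcal K\neq\emptyset$.

Suppose first that some $S\in\mathcal S$ has an eigenvector $x$ orthogonal to all $a_i$ with $i\in\mathcal K$. We choose $x$ depending only on the type. It is an eigenvector of $B=\sum_{i\notin\mathcal K}\theta_ia_ia_i^T$, so the orthogonal projection $\Pi$ onto $x^\perp$ commutes with $B$. It follows that $\Pi y^k$ satisfies (3.1) in $x^\perp$, with the vectors $\Pi a_i$ and $\Pi g$ and the same functions $\varphi_i$. The signs of the walls are unchanged, and the induction hypothesis applies.

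Otherwise, (3.2) holds. Once $r^k=0$, the sequence is constant. By Lemmas 3.1 and 3.2, every finite interval of times is therefore a union of boundedly many quiet intervals.

Consider a quiet interval on which $(i,\beta)$ keeps its sign. One open side of $\beta$ is never visited by $\langle a_i,y^k\rangle$. On that side, replace $\varphi_i$ by the continuation of the affine piece adjacent to $\beta$ on the other side. This preserves the iterates on the interval and keeps the slopes in $\Theta$. It removes at least one wall, and every removed wall had constant sign. By induction, the number of changes inside the interval is bounded. Summing over the intervals and their junctions proves the theorem. $\square$

The proof gives no practical value of $N$. Nor does it bound the time of the last change: for (1.1) with $\epsilon=0$ and $f\ne0$, no index is active before step $\mu/\|A^Tf\|_\infty$.

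### 3.3. Consequences

**Corollary 3.4.** *Let $\epsilon\ge0$ and $0<\delta\le1/\|AA^T\|$.*

1. *The pattern of (1.1) changes at most $N(A,\delta,\epsilon/\mu)$ times, for every $f$.*
2. *Let $D$ be diagonal, with $D_{ii}=1$ on the final active set and $D_{ii}=\theta$ elsewhere. Either $Au^k=f$ for some $k$, or $\|Au^{k+1}-f\|/\|Au^k-f\|$ converges to an eigenvalue of $I-\delta ADA^T$ in $(0,1)$.*
3. *There is an algorithm which, given rational $A,f,\mu,\delta,\epsilon$, lists all changes of pattern, decides between the two cases of part 2, and finds the eigenvalue.*

*Proof.* Recursion (2.1) is (3.1) with $a_i=\sqrt\delta A_i$, $\varphi_i(\xi)=\sqrt\delta\,\varphi(\xi/\sqrt\delta)$, $\Theta=\{\theta,1\}$ and $b=2n$. The signs of the walls determine the pattern, which proves part 1.

Suppose that the pattern is constant from time $K$ on. Then $r^{k+1}=Hr^k$ for $k\ge K$, where $H=I-\delta ADA^T$ and $0\le H\le I$. Let $w$ be the component of $r^K$ in $\ker(I-H)$. Then $DA^Tw=0$ and $y^k=kw+O(1)$. If $w\ne0$, surjectivity gives an index with $\langle A_i,w\rangle\ne0$. This index has $D_{ii}=0$, so it is inactive, yet its argument is unbounded. Hence $w=0$, and part 2 follows by diagonalizing $H$.

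For part 3, continue from the current iterate using the affine map of the current pattern. After $j\ge1$ such steps, each argument minus $\pm1$ has the form

$$
\alpha+\alpha'j+\sum_l\alpha_l\nu_l^{\,j},\qquad0<\nu_l<1,
$$

with distinct bases $\nu_l$, where all numbers are real algebraic and computable. Either this vanishes identically, or its leading term dominates beyond a computable $j$. We can therefore decide whether the pattern ever changes again and, if so, advance to that change. By part 1, the procedure stops. $\square$

The theorem also applies to iterative soft thresholding.

**Corollary 3.5.** *Let $0<\delta\le1/\|AA^T\|$ and*

$$
u^{k+1}=T_{\mu\delta,0}\big(u^k-\delta A^T(Au^k-f)\big).
$$

*The number of changes of $\operatorname{sgn}(u^k)$ is bounded in terms of $A$ and $\delta$, uniformly in $f$, $\mu$ and $u^0$.*

*Proof.* Put $B=(I-\delta A^TA)^{1/2}$, $h=\delta A^Tf$ and $y^k=Bu^k$. Then $u^{k+1}=T_{\mu\delta,0}(By^k+h)$. Let $\varphi_i(\xi)$ be the projection of $\xi+h(i)$ onto $[-\mu\delta,\mu\delta]$. We have

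$$
y^{k+1}=y^k+Bh-\delta A^TAy^k-\sum_iB_i\,\varphi_i(\langle B_i,y^k\rangle).
$$

This is (3.1), with the columns $B_i$ carrying the functions $\varphi_i$ and the rows of $\sqrt\delta A$ carrying the identity function. The outer products of these vectors sum to $I$, and $\Theta=\{0,1\}$. The signs of the walls at time $k$ determine $\operatorname{sgn}(u^{k+1})$. $\square$

## 4. Analysis for Large Step Sizes

Throughout this section, $1<\delta<2$ and $\mu>0$ are arbitrary and fixed. The matrices we construct satisfy $AA^T=I$, so the step size is within the range of convergence.

### 4.1. Persistent Oscillation

The first example lies in the regime of exact sparse recovery.

**Proposition 4.1.** *Let $\epsilon=0$. There are $A\in\mathbb R^{3\times n}$ with $AA^T=I$ and $\bar u$ with support $\{3\}$ such that, for $f=A\bar u$:*

- *$\bar u$ is the unique solution of $Au=f$ of least $\ell_1$ norm, and $u^k\to\bar u$;*
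- *the support of $u^k$ is $\{1,3\}$ for all odd $k$, and $\{2,3\}$ for all even $k\ge2$.*

*Both conclusions persist under all sufficiently small perturbations of $A$ and $\bar u(3)$.*

*Proof.* We first use three columns. Let $\Gamma_{ij}=\delta\langle A_i,A_j\rangle$ and $\bar u(3)=\lambda s$, with $s>4$. Let $z^k\in\mathbb R^3$ be the vector of arguments minus $(1,1,1+s)$. As long as $z_1,z_2\ge-2$ and $z_3>-s$, recursion (2.1) acts by

$$
z\mapsto z-\Gamma\,\big((z_1)_+,(z_2)_+,z_3\big)^T.\tag{4.1}
$$

Choose $0<\gamma<\frac12$ so small that $0<\Gamma^0<\delta I$, where

$$
\Gamma^0=\begin{pmatrix}1+\gamma^2/8&-\gamma&0\\-\gamma&1+\gamma^2/8&0\\0&0&1\end{pmatrix}.
$$

Let $K_1=\{z:-\frac\gamma2z_1\le z_2\le0,\ |z_3|\le2z_1\}$, and define $K_2$ by exchanging $z_1$ and $z_2$. For $\Gamma=\Gamma^0$, the map (4.1) sends $z\in K_1$ to

$$
\big(-\tfrac{\gamma^2}8z_1,\ z_2+\gamma z_1,\ 0\big).
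$$

Thus it maps $K_1\setminus\{0\}$ into the interior of $K_2$, and multiplies $\max(z_1,z_2)$ by a factor less than $\frac12$. The same holds with the cones exchanged. The map is linear on each cone, and each cone has a compact base, so these properties hold for all $\Gamma$ near $\Gamma^0$.

Take $s$ large, and modify $\Gamma^0$ symmetrically by setting $\Gamma_{13}=2/s$ and $\Gamma_{23}=(1-\gamma/4)/s$. Let $A_1,A_2,A_3$ be the columns of $(\Gamma/\delta)^{1/2}$. Since $y^1=\delta sA_3$, we get

$$
z^1=(1,-\gamma/4,-1)\in\operatorname{int}K_1 .
$$

Hence (4.1) remains valid, and $z^k$ tends to zero while alternating between the interiors of $K_1$ and $K_2$. This gives the supports and the convergence.

The three columns form a basis, so $y^k$ is bounded, uniformly under small perturbations. Complete the matrix by Lemma 2.1, using columns so short that they are never active. If they are short enough, $\bar y=A_3/\|A_3\|^2$ satisfies $\langle A_3,\bar y\rangle=1$ and $|\langle A_i,\bar y\rangle|<1$ for $i\ne3$. This certifies that $\bar u$ is the unique $\ell_1$ minimizer. The inequalities used for the orbit and the certificate all persist under small perturbations. $\square$

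### 4.2. Universality

We next reproduce an arbitrary recursion $x^{k+1}=(Wx^k)_+$, where $W\in\mathbb R^{d\times d}$ and the positive part is taken entrywise. The difficulty is that $W$ need not be symmetric, whereas every linear piece of (2.2) is. We overcome it by passing the state back and forth between two copies of $\mathbb R^d$.

Let $E=\mathbb R^d\times\mathbb R^d\times\mathbb R$. Put $\iota_0x=(x,0,0)$ and $\iota_1x=(0,x,0)$, with subscripts read modulo $2$. Let $e_j$ be the unit vectors of $\mathbb R^d$, let $W_j$ be the rows of $W$, and let $\mathbf 1$ denote a vector of ones. Set $w=(-2\cdot\mathbf 1,-2\cdot\mathbf 1,1)$.

For $l\in\{0,1\}$ and $1\le j\le d$, define the *gates*

$$
a_{lj}^\pm=-\tfrac12\iota_{l+1}e_j\pm\big(\iota_lW_j-\iota_{l+1}\mathbf 1+(0,0,\,2\langle W_j,\mathbf 1\rangle-2d)\big).
$$

The vector in large parentheses is orthogonal to $w$, so $\langle a,w\rangle=1$ for every gate $a$. Finally, let

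$$
M=\sum_{l,j}a_{lj}^-(a_{lj}^-)^T,\qquad G(y)=My-\sum_{\text{gates }a}a\,\langle a,y\rangle_+ .
$$

**Lemma 4.2.** *If $x\ge0$, then $G(\iota_lx)=\iota_{l+1}(Wx)_+$. Moreover, $\langle a_{l'j}^+,\iota_lx\rangle>0$ if and only if $l'=l$ and $(Wx)(j)>0$.*

*Proof.* Since $\xi-\xi_+=-(-\xi)_+$, we have

$$
G(y)=-\sum_{l',j}\Big(a_{l'j}^+\langle a_{l'j}^+,y\rangle_++a_{l'j}^-\langle-a_{l'j}^-,y\rangle_+\Big).
$$

Let $y=\iota_lx$. For $l'=l$, both inner products equal $(Wx)(j)$, and $a_{lj}^++a_{lj}^-=-\iota_{l+1}e_j$. For $l'\ne l$, they equal $\mp\frac12x(j)-\langle\mathbf 1,x\rangle$, and both are nonpositive. $\square$

It remains to realize $G$ by the columns of a matrix, and to reach the desired initial state from $y^0=0$.

**Theorem 4.3.** *Let $1<\delta<2$, $0\le\epsilon\le\mu$ and $W\in\mathbb R^{d\times d}$. There are a matrix $A$ with $AA^T=I$, a number $c\in(0,1)$, and an affine map $x^1\mapsto f$ with the following properties. Let $x^1\in[0,1]^d$ and $x^{k+1}=(Wx^k)_+$, and run (1.1) with the corresponding $f$.*

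1. *For $l\in\{0,1\}$ and $1\le j\le d$, the index $ld+j$ is active at step $k$ if and only if $k\ge2$, $k\equiv l\pmod2$ and $x^k(j)>0$.*
2. *For $k\ge3$,*

$$
\|Au^k-f\|=\frac\lambda\delta\,c^{k-1}\big(\|x^{k-1}\|^2+c^2\|x^k\|^2\big)^{1/2}.
$$

*If $\mu,\delta,\epsilon$ and $W$ are rational, then $A$, $c$ and the affine map can be taken rational.*

*Proof.* The hypotheses give $0<\sigma<\rho$ in (2.2). We work in $E\oplus\mathbb R^{d+2}$, and write $y_E$ for the component of $y$ in $E$. The coordinates of the second summand are called auxiliary, and their unit vectors are $z_0,\dots,z_{d+1}$.

We choose a small $\eta>0$, then a large $Z$, then a small $\tau>0$, all rational. Constants in $O(\tau)$ and $O(\tau^2)$ may depend on $\eta$. Put $c=\rho\tau^2$, and assume that $c<1$ and $c\|W\|\le\frac12$. We first analyze (2.2) for the columns listed below, and complete the matrix at the end.

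*Step 1: columns in $E$.* Include $\tau a$ for each gate $a$, giving $\tau a_{lj}^+$ the index $ld+j$. Include also the $L=4\dim E$ columns of a matrix $C$ with

$$
\rho\,CC^T=\sigma I-cM,\qquad C^Tw=\kappa\mathbf 1+O(\tau),\qquad\kappa=\|w\|\sqrt{\sigma/(\rho L)}.\tag{4.2}
$$

To obtain $C$, take any factorization satisfying the first equation. It has $\|C^Tw\|=\kappa\sqrt L+O(\tau^2)$, so multiplication on the right by a suitable orthogonal matrix gives the second equation. In the rational case, use Lemma 2.1 and the density of rational matrices in the orthogonal group.

Put $y_E^*=w/\tau$. If $y_E-y_E^*=O(1)$ and $\tau$ is small, all columns of $C$ have argument greater than $1$. The column $\tau a$ has argument $1+\tau\langle a,y_E-y_E^*\rangle>0$. Define

$$
g_E=y_E^*-cMy_E^*-\rho\,C\mathbf 1 .
$$

With these columns, (2.2) acts on such $y_E$ by

$$
y_E\mapsto y_E^*+c\,G(y_E-y_E^*).\tag{4.3}
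$$

The first iterate is $y^1=g$. By (4.2),

$$
y_E^1-y_E^*=-\frac\sigma\kappa\,w+O(\tau).
$$

Thus (4.3) applies at step $1$, and no gate is active then. It produces an unwanted term $p=c\,G(y_E^1-y_E^*)=O(\tau^2)$, which does not depend on $x^1$.

*Step 2: loading the initial state.* Choose positive numbers $\alpha_i$ with $\rho\sum_i\alpha_i^2=\sigma$, rational in the rational case, and put $\beta=\rho\sum_i\alpha_i$. Include all columns $\alpha_iz_j$. If the $j$th auxiliary coordinate exceeds $1/\min_i\alpha_i$, then (2.2), with only these columns acting on it, sends it to $\langle g,z_j\rangle+\beta$.

Put $t_0=\eta\beta/2$ and $t_j=t_0\,x^1(j)$ for $1\le j\le d$. Include the *loading columns*

$$
h_0=\eta(z_{d+1}-2z_0)+\frac p{\rho t_0},\qquad h_j=\eta(z_{d+1}-2z_j)-\frac{c\,\iota_0e_j}{\rho t_0}\quad(1\le j\le d).
$$

They do not depend on $x^1$, and their components in $E$ are $O(\tau^2)$. Determine the auxiliary part of $g$ by

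$$
\langle g,z_{d+1}\rangle=Z,\qquad\langle h_j,g\rangle=1+t_j\quad(0\le j\le d).
$$

Then $f=\lambda g/\delta$ is affine in $x^1$, and

$$
\langle g,z_j\rangle=\frac Z2-\frac{1+t_j}{2\eta}+O(\tau)\qquad(0\le j\le d).
$$

Choose $Z$ so that all auxiliary coordinates of $g$ exceed $1+1/\min_i\alpha_i$.

At step $1$, the loading columns contribute $-\rho\sum_jt_jh_j$ to (2.2). The component of this vector in $E$ is $-p+c\,\iota_0x^1$, and its auxiliary component is $O(\eta^2)$. Hence

$$
y_E^2=y_E^*+c\,\iota_0x^1,\qquad\langle y^2,z_j\rangle=\langle g,z_j\rangle+\beta+O(\eta^2).
$$

*Step 3: the later iterates.* We claim that, for $k\ge3$,

$$
y_E^k=y_E^*+c^{k-1}\iota_kx^{k-1},\qquad\langle y^k,z_j\rangle=\langle g,z_j\rangle+\beta.\tag{4.4}
$$

At $y^2$ and at every point of the form (4.4), we have $y_E-y_E^*=O(1)$, and the auxiliary coordinates exceed $1/\min_i\alpha_i$. At these points, the argument of $h_j$ is

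$$
1+t_j-\eta\beta+O(\eta^3)+O(\tau^2).
$$

Since $0\le t_j\le\eta\beta/2$, this lies in $(0,1)$ when $\eta$ and then $\tau$ are small. So the loading columns are inactive, and (4.4) follows by induction from (4.3) and Lemma 4.2.

Part 1 now follows from the second assertion of Lemma 4.2. Part 2 follows from $f-Au^k=\frac\lambda\delta(y^{k+1}-y^k)$, because the ranges of $\iota_0$ and $\iota_1$ are orthogonal.

*Step 4: completion.* The matrix $A'$ formed by the above columns satisfies

$$
A'A'^T=\frac\sigma\rho I+O(\eta^2)+O(\tau^2)<I .
$$

This is where $\delta>1$ is used. The iterates are bounded uniformly in $x^1\in[0,1]^d$. By Lemma 2.1, we can append columns that are never active and obtain $AA^T=I$. The sequence we have analyzed is then exactly the one generated by (1.1). $\square$

### 4.3. Undecidability

We first show that the active times of a single index need not have any regularity.

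**Corollary 4.4.** *Let $1<\delta<2$ and $0\le\epsilon\le\mu$. There is a matrix $A$ with $AA^T=I$ such that, for every set $\mathcal B$ of positive even integers, some $f$ makes the index $1$ active exactly at the steps in $\mathcal B$.*

*Proof.* The map $\xi\mapsto3\xi-6(\xi-\frac12)_+$ sends each of $[0,\frac13]$ and $[\frac23,1]$ onto $[0,1]$. By nested compactness, it has an orbit that visits these two intervals in any prescribed order. Along such an orbit, the vector $x=((\xi-\frac12)_+,\xi,1)$ evolves by $x\mapsto(Wx)_+$, where

$$
W=\begin{pmatrix}-6&3&-\frac12\\-6&3&0\\0&0&1\end{pmatrix}.
$$

Its first entry is positive exactly on the second interval. Apply Theorem 4.3. $\square$

A *counter machine* has finitely many states and finitely many counters, which hold nonnegative integers. Each state other than the halting state carries one of two instructions. It either increments a counter and moves to a given state, or tests a counter, decrements it if it is positive, and branches according to the test. We use Minsky's theorem [10]: there is a fixed counter machine for which halting, as a function of the initial counter values, is undecidable.

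**Corollary 4.5.** *Let $\mu,\delta,\epsilon$ be rational, with $1<\delta<2$ and $0\le\epsilon\le\mu$. There are a rational matrix $A$ with $AA^T=I$ and an index $i$ such that each of the following questions about (1.1), with a rational vector $f$ as input, is undecidable.*

1. *Is the pattern eventually constant?*
2. *Is $Au^k=f$ for some $k$?*
3. *Is the index $i$ ever active?*

*Moreover, for some $c>0$, no algorithm computes $\limsup_k\|Au^k-f\|^{1/k}$ to within $c/3$ for all rational $f$.*

*Proof.* Take Minsky's machine, and make it empty all counters before it halts. Encode a configuration by $x=(s,\nu,o)$. Here $s$ is the indicator vector of the state and $\nu$ is the vector of counters. For each state $p$ that tests a counter $j$, the entry $o(p)$ is $(s(p)-\nu(j))_+$. Thus $o(p)$ indicates that the zero branch of $p$ is taken, and $s(p)-o(p)$ indicates that its other branch is taken.

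The next values of $s$ and $\nu$ are nonnegative and are linear functions of $x$ with integer coefficients. The next value of $o$ is the positive part of such a function. We give the halting state no successor, so the halting configuration is sent to zero. The machine therefore runs as $x\mapsto(Wx)_+$ for an integer matrix $W$.

Apply Theorem 4.3 to $W$. By homogeneity, any initial configuration can be scaled by a positive rational number into $[0,1]^d$. This yields a rational $f$ that is computable from the initial counters.

If the machine halts, then $x^k=0$ eventually. Hence $Au^k=f$ for large $k$, and the iterates are constant from then on.

If it does not halt, then $\|x^k\|$ is bounded away from zero and grows at most linearly. The residual never vanishes, and $\|Au^k-f\|^{1/k}\to c$. Also, the active set meets $\{1,\dots,d\}$ at every even $k\ge2$ and at no odd $k$. This proves the claims about questions 1 and 2 and about the rate.

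Finally, let $j$ be the coordinate of the halting state. The machine halts if and only if one of the indices $j$ and $d+j$ is active at some step. So question 3 is undecidable for at least one of these two fixed indices. $\square$

The last two corollaries concern specially constructed matrices and exact arithmetic. Stability under perturbation is claimed only for Proposition 4.1.
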